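# Smooth partially separable functions have smooth elements, but their Lipschitz constants may have to be exponentially larger

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of structured trust region algorithms assumes that every element of a partially separable function is smooth. An unstructured algorithm needs this only of the sum. Since the elements are not unique, we ask whether they can always be chosen as smooth as their sum, and at what cost in the constants.

For arbitrary range spaces, a $C^k$ function on an open convex set that is a sum of locally integrable elements is shown to be a sum of $C^k$ elements. If the function is defined on all of $\Re^n$, and its Hessian is bounded and has Lipschitz constant $L$, then its $p$ elements can be chosen with bounded Hessians whose Lipschitz constants add up to at most $(2^p-1)L$. This holds whatever the angles between the range spaces.

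The bound is optimal to within a factor $2p+1$, so exponentially large cancellation among the elements can be unavoidable. On $\Re^n$, if each element depends on at most $d\ge3$ coordinates, the worst loss for a single element lies between $(2^d-1)/(d(2d+1))$ and $3^d$. On a bounded polyhedron, a bounded Hessian need not be inherited at all.

**Key words.** partial separability, structured trust region, element functions, Lipschitz constants, ridge functions, cancellation

**AMS subject classifications.** 90C30, 65K05, 26B40, 41A30

## 1. Introduction.

Structured trust region algorithms [5], [16] minimize a **partially separable** function

$$f(x)=\sum_{i=1}^p f_i(x),$$

in which each **element** $f_i$ depends only on the projection of $x$ onto a given range space $R_i$. They keep a radius for each element, and adjust it according to the error in that element's model.

Their analysis therefore makes its smoothness assumptions element by element. Shahabuddin [16, Assumptions 2.3, 2.4, 6.4] requires each $f_i$ to have a continuous, bounded and Lipschitz Hessian. The lower bounds on the radii in that paper deteriorate as the elemental constants grow. The complexity analysis of Chen, Toint and Wang [4] also rests on elemental Lipschitz constants.

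These constants are not determined by $f$. When range spaces overlap, a very rough function can be added to one element and subtracted from another. A modeler may do this without noticing, and one would hope that a better choice of elements repairs the damage. *If $f$ is smooth, can its elements be chosen equally smooth? And for the best choice, how much larger must their constants be than that of $f$?*

We give three answers.

1. **No derivatives are lost.** On an open convex set, a $C^k$ sum of locally integrable elements is a sum of $C^k$ elements, for any range spaces (Theorem 3.4).
2. **On $\Re^n$, the loss in the constants is at most exponential.** If some derivative of $f$ is globally bounded, the elemental bounds on each higher derivative can be made to add up to at most $2^p-1$ times the bound for $f$ (Theorem 4.1). For elements that depend on at most $d$ coordinates, each element loses at most $3^d$, independently of $n$ and $p$ (Theorem 4.2).
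3. **The exponential loss occurs.** There are $C^\infty$ functions for which every decomposition loses a factor arbitrarily close to $(2^p-1)/(2p+1)$, or more (Theorem 5.4).

**Earlier work.** Griewank and Toint showed that a sparse Hessian implies partial separability [7], and asked when a convex sum has convex elements [8]. Our question is the analogue for smoothness.

Its qualitative half has been studied in approximation theory, where elements are called ridge functions. Buhmann and Pinkus [3] raised it for one-dimensional ranges, a case treated in full by Aliev and Ismailov [1]. Ranges of higher dimension are discussed in [14], and as far as we know only special cases had been settled affirmatively. The recent preprint [17] builds a counterexample to a smoothness problem of this kind from additive functions and derivations of the reals. Theorem 3.4 shows that no counterexample can have locally integrable elements. Boman [2] studied the related question of when sums of $L^p$ elements form a closed space, and found that the boundary of the domain matters.

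The quantitative half does not seem to have been asked for partially separable functions. Our upper bounds adapt the averaging that Laczkovich and Révész [12] used for bounded sums of periodic functions, and the anchored expansion [11]. We know of no earlier lower bound that matches them. Ours uses local distributions that agree on overlaps but have no joint distribution, a familiar device in proof complexity. Its simplest instance is close to the pigeonhole bound of Potechin and Zhang [15]. To reach the base 2 we use the complexes of Januszkiewicz and Świątkowski [10].

Section 2 has the notation and two examples. The three answers are proved in Sections 3, 4 and 5. Section 6 returns to trust region algorithms.

## 2. Decompositions and Their Constants.

The subspaces $R_1,\dots,R_p$ of $\Re^n$ are fixed. Let $N_i=R_i^\perp$, let $P_i$ be the orthogonal projection onto $R_i$, and let $[p]=\{1,\dots,p\}$. Vectors carry the $l_2$-norm.

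DEFINITION 2.1. *Let $\Omega\subseteq\Re^n$ be open and convex. An **$i$th element** on $\Omega$ is a function of $P_ix$ alone. A **decomposition** of $f$ is a representation $f=\sum_i f_i$ in which each $f_i$ is a continuous $i$th element. We call $f$ partially separable if it has one.*

Because $\Omega$ is convex, a continuous function is an $i$th element exactly when its distributional derivatives along $N_i$ vanish.

DEFINITION 2.2. *Let $D_sh(x)=h(x+s)-h(x)$. For $h$ continuous on $\Re^n$ and $k\ge1$, put*

$$|h|_k:=\sup_{x,\ s\ne0}\frac{|D_s^kh(x)|}{\|s\|^k}.$$

This is the Lipschitz constant of $\nabla^{k-1}h$. For smooth $h$ it equals $\sup_x\|\nabla^kh(x)\|$. Thus $|h|_2$ is the bound on the Hessian and $|h|_3$ is the Lipschitz constant of the Hessian.

The seminorm $|\cdot|_k$ vanishes exactly on the space $\Pi_k$ of polynomials of degree less than $k$. It does not increase when translates of $h$ are averaged, or when $h$ is composed with an orthogonal projection. It is lower semicontinuous under locally uniform limits.

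**An example with nearly parallel ranges.** Let $R_1$ and $R_2$ be spanned by $(1,\theta)$ and $(1,-\theta)$, where $\theta>0$. The decomposition

$$x_1x_2=\frac{(x_1+\theta x_2)^2}{4\theta}-\frac{(x_1-\theta x_2)^2}{4\theta}$$

is unique up to constants. Here $|f|_2=1$, while $|f_i|_2>1/(2\theta)$. So the angles between the ranges can matter. We will see that on $\Re^n$ they matter only through polynomials.

**An example with a boundary.** Let $\Omega=\{(x,y,z): x/2<y<2x,\ x<1,\ |z|<1\}$, the interior of a bounded polyhedron. Put

$$F(x,z)=z^2\log(x^2+z^2),\qquad f(x,y,z)=F(x,z)-F(y,z).$$

The derivatives $F_{xx}$, $F_{xz}$ and $F_{zz}-2\log(x^2+z^2)$ are homogeneous of degree zero and continuous away from the origin, so they are bounded. On $\Omega$, the ratio $(x^2+z^2)/(y^2+z^2)$ lies in $[1/4,4]$. Hence $f$ has a bounded Hessian on $\Omega$.

Now take any $C^2$ decomposition $f=f_1(x,z)+f_2(y,z)$. Then $\partial_xf_1=F_x$, so $f_1=F+c(z)$ and

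$$\partial_z^2f_1(x,0)=4\log x+c''(0).$$

This is unbounded as $x\to0$. For this reason, our uniform bounds are stated on all of $\Re^n$.

## 3. The Elements Can Be Made Smooth.

Let $\mathcal P$ be the ring of real polynomials on $\Re^n$. A polynomial $Q$ acts on functions as the differential operator $Q(\partial)$. Let $\mathcal I_i$ be the ideal of polynomials that vanish on $R_i$. It is generated by the linear forms $\xi\mapsto v^T\xi$ with $v\in N_i$, so the functions that it annihilates are the $i$th elements. For $S\subseteq[p]$, put $\mathcal I_S=\bigcap_{i\in S}\mathcal I_i$, with $\mathcal I_\emptyset=\mathcal P$.

We need two classical facts, due to Ehrenpreis, Malgrange and Palamodov. See [9, Section 7.6], and [13] for the language of modules. The real versions follow from the complex ones by taking real parts.

THEOREM 3.1. *Let $U\subseteq\Re^n$ be open and convex.*

*(a) $C^\infty(U)$ is an injective $\mathcal P$-module. That is, a homomorphism into it from a submodule extends to the whole module.*

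*(b) For a homogeneous linear system with constant coefficients, the smooth solutions on $\Re^n$ are dense among the smooth solutions on $U$, in the topology of $C^\infty(U)$.*

These settle the $C^\infty$ case. We record it in a form that allows parameters.

LEMMA 3.2. *Let $S\ne\emptyset$ and $k\ge0$. Let $U_0$ and $U$ be open and convex, with $\overline U_0$ a compact subset of $U$. Let $Y$ be the Fréchet space of functions in $C^\infty(U)$ annihilated by $\mathcal I_S$. There are continuous linear maps $T_i:Y\to C^k(\overline U_0)$, $i\in S$, such that $T_iu$ is an $i$th element and $\sum_{i\in S}T_iu=u$ on $U_0$.*

*Proof.* Each $u\in Y$ defines a homomorphism $\mathcal P/\mathcal I_S\to C^\infty(U)$ with $1\mapsto u$. The diagonal map

$$\mathcal P/\mathcal I_S\to\bigoplus_{i\in S}\mathcal P/\mathcal I_i$$

is injective, so the homomorphism extends by Theorem 3.1(a). The images of the generators of the summands are smooth elements with sum $u$.

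Summation therefore maps the Fréchet space of tuples of smooth elements on $U$ onto $Y$. Fix an integer $a>k+n/2$. By the open mapping theorem,

$$\pi(u):=\inf\Big\{\Big(\sum_{i\in S}\|u_i\|^2_{H^a(U_0)}\Big)^{1/2}:\ u_i\text{ smooth elements on }U,\ \sum_{i\in S}u_i=u\Big\}$$

is a continuous seminorm on $Y$.

The tuples of elements in the Sobolev space $H^a(U_0)$ form a Hilbert space. Those with sum $u|_{U_0}$ form a nonempty closed affine subspace. Let $(T_iu)$ be its point of least norm. This point depends linearly on $u$, and its norm is at most $\pi(u)$. The Sobolev embedding of $H^a(U_0)$ in $C^k(\overline U_0)$ completes the proof. □

The maps $T_i$ may use many more than $k$ derivatives of $u$. To avoid this loss, we first cut $f$ into pieces. Each piece involves only some of the elements, and is infinitely smooth in just the directions needed to separate them.

LEMMA 3.3. *Let $f\in C^k(\Omega)$ be annihilated by $\mathcal I_{[p]}$. Let $\Omega_0$ be open and convex, with compact closure $K\subset\Omega$. Then $f$ has a decomposition on $\Omega_0$ with $C^k$ elements.*

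*Proof.* Choose $\eta>0$ so that the $2\eta$-neighborhood of $K$ lies in $\Omega$, and let $\Omega'$ be the open $\eta$-neighborhood of $K$. Let $\phi_i$ be a smooth probability density on $N_i$, supported in $\|y\|<\eta/p$. Put

$$A_ih(x)=\int_{N_i}h(x-y)\phi_i(y)\,dy,$$

with $A_i=I$ if $N_i=\{0\}$. These operators commute, so on $\Omega'$ we have

$$f=\sum_{S\subseteq[p]}g_S,\qquad g_S:=\prod_{i\in S}A_i\prod_{j\notin S}(I-A_j)\,f. \tag{3.1}$$

It suffices to decompose each $g_S$.

*Step 1: $g_S$ is annihilated by $\mathcal I_S$.* For smooth $h$,

$$(I-A_j)h(x)=\int_{N_j}\int_0^1y^T\nabla h(x-\tau y)\,\phi_j(y)\,d\tau\,dy.$$

Thus $I-A_j$ is a finite sum of operators, each a derivative along $N_j$ followed by convolution with a measure supported in $\|y\|<\eta/p$. The same representation holds on distributions.

For $Q\in\mathcal I_S$, it follows that $Q(\partial)g_S$ is a sum of convolutions of terms $\big(Q\prod_{j\notin S}\ell_j\big)(\partial)f$, with $\ell_j\in\mathcal I_j$. Each of these polynomials vanishes on every $R_i$, so each term is zero. In particular, $g_\emptyset=0$.

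*Step 2: $g_S$ is smooth along $W:=\sum_{i\in S}N_i$.* For $i\in S$, derivatives along $N_i$ can be moved onto $\phi_i$. Hence every derivative of $g_S$ along $W$, of any order, is the convolution of $f$ with a compactly supported finite measure. It is therefore of class $C^k$.

*Step 3: decomposition of $g_S$, $S\neq\emptyset$.* If $W=\{0\}$, then $g_S$ is already an element. Otherwise write $x=(w,z)$, with $w\in W$ and $z\in W^\perp$. For $i\in S$ we have $R_i=(R_i\cap W)\oplus W^\perp$. By Step 1, each slice $g_S(\cdot,z)$ is annihilated by all polynomials on $W$ that vanish on $\bigcup_{i\in S}(R_i\cap W)$.

Fix $z_0$ for which the slice $K_{z_0}=\{w:(w,z_0)\in K\}$ is nonempty. Let $U_0$ and $U$ be its open $\eta/4$- and $\eta/2$-neighborhoods in $W$. By compactness, there is an open ball $Z_0$ about $z_0$ such that $U\times Z_0\subseteq\Omega'$ and $K_z\subset U_0$ for all $z\in Z_0$.

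Apply Lemma 3.2 in the space $W$. By Step 2, the map $z\mapsto g_S(\cdot,z)$ is $C^k$ from $Z_0$ into $Y$. Consequently the functions

$$(w,z)\mapsto\big(T_i\,g_S(\cdot,z)\big)(w),\qquad i\in S,$$

are $C^k$ elements on $U_0\times Z_0$, with sum $g_S$.

Finitely many balls $Z_0$ cover the projection of $K$ onto $W^\perp$. Combine their decompositions with a smooth partition of unity in $z$. Since $N_i\subseteq W$ for $i\in S$, multiplying an $i$th element by a function of $z$ leaves it an $i$th element. □

THEOREM 3.4. *Let $\Omega\subseteq\Re^n$ be open and convex, let $k\ge0$, and let $f\in C^k(\Omega)$. The following are equivalent:*

*(a) $f$ is a sum of locally integrable elements.*

*(b) $Q(\partial)f=0$ in distributions, for every polynomial $Q$ that vanishes on $R_1\cup\dots\cup R_p$.*

*(c) $f$ has a decomposition with elements in $C^k(\Omega)$.*

*Proof.* Clearly (c) implies (a), and (a) implies (b). Assume (b). Exhaust $\Omega$ by bounded open convex sets $\Omega_j$ with $\overline\Omega_j\subset\Omega_{j+1}$. Lemma 3.3 gives a $C^k$ decomposition $F^j$ on each $\Omega_j$. We adjust these in turn so that they converge.

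The tuple $F^{j+1}-F^j$ solves, on $\Omega_j$, the system

$$\partial_vh_i=0\quad(v\in N_i,\ i\in[p]),\qquad \sum_ih_i=0.$$

Its mollifications are smooth solutions on a convex neighborhood of $\overline\Omega_{j-1}$, and they converge to it in $C^k(\overline\Omega_{j-1})$. By Theorem 3.1(b), there is a smooth solution $G^j$ on $\Re^n$ with

$$\|F^{j+1}-F^j-G^j\|_{C^k(\overline\Omega_{j-1})}\le2^{-j}.$$

Replace $F^{j+1}$ by $F^{j+1}-G^j$, which is still a decomposition of $f$, and continue. The resulting sequence converges in $C^k$ on every compact subset of $\Omega$. Its limit satisfies (c). □

## 4. Upper Bounds on the Elemental Constants.

From now on $\Omega=\Re^n$. Consider the sums $q=\sum_iq_i$ of elements that are homogeneous polynomials of degree $k$. Let $\gamma_k$ be the least number such that every such $q$ has a representation of this kind with

$$\sum_i|q_i|_k\le\gamma_k|q|_k.$$

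It is finite, because these sums form a finite-dimensional space on which $|\cdot|_k$ is a norm. It is the only quantity below that depends on the angles between the ranges.

THEOREM 4.1. *Let $f$ be partially separable on $\Re^n$, with $|f|_k<\infty$ for some $k\ge1$. Then $f$ has a decomposition that satisfies both*

$$\sum_i|f_i|_k\le2^p(1+\gamma_k)\,|f|_k \tag{4.1}$$

*and*

$$\sum_i|f_i|_l\le(2^p-1)\,|f|_l\qquad\text{for every }l>k. \tag{4.2}$$

*Proof.* Let $\phi_i$ be a smooth, compactly supported probability density on $N_i$. For $t>0$ put

$$A_{i,t}h(x)=\int_{N_i}h(x-ty)\phi_i(y)\,dy.$$

These operators commute, and $A_{i,t}$ fixes every $i$th element. Hence $\prod_i(I-A_{i,t_i})f=0$ for all $t_1,\dots,t_p$.

Starting with $r_0=f$, we construct functions $h_j$ and $r_j=r_{j-1}-h_j$ such that

$$|h_j|_l\le|r_{j-1}|_l\quad(l\ge k),\qquad \prod_{i>j}(I-A_{i,t_i})\,r_j\in\Pi_k\quad\text{for all }t_i>0. \tag{4.3}$$

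Given $r_{j-1}$, subtract from $A_{j,t}r_{j-1}$ its Taylor polynomial of degree $k-1$ at the origin. The resulting functions have $|\cdot|_k$ at most $|r_{j-1}|_k$. By the Arzelà–Ascoli theorem, they converge locally uniformly along some sequence $t\to\infty$. Let $h_j$ be the limit.

The first part of (4.3) follows from lower semicontinuity. For the second, let $t_j\to\infty$ along this sequence in the relation for $r_{j-1}$, keeping the other $t_i$ fixed. The remaining operators preserve locally uniform convergence, and they preserve the closed space $\Pi_k$. So the relation for $r_j$ holds.

It follows that $|h_j|_l\le2^{j-1}|f|_l$ for $l\ge k$, and that $f-\sum_jh_j=r_p\in\Pi_k$.

We next show that $h_j$ is an element up to a polynomial. For $v\in N_j$,

$$|D_vA_{j,t}r_{j-1}|_k\le\|\phi_j(\cdot+v/t)-\phi_j\|_{L^1(N_j)}\,|r_{j-1}|_k\to0 .$$

Thus $D_vh_j\in\Pi_k$ for all $v\in N_j$, and so $\partial_vh_j\in\Pi_k$. Integrating from $P_jx$ to $x$ shows that $h_j-h_j\circ P_j$ is a polynomial of degree at most $k$. Therefore

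$$q:=f-\sum_jh_j\circ P_j$$

is a polynomial of degree at most $k$, and $|q|_k\le2^p|f|_k$.

The polynomial $q$ is partially separable. Take any decomposition of it, and convolve with a smooth compactly supported kernel that has integral one and vanishing moments of orders $1,\dots,k$. This leaves $q$ unchanged and makes the elements smooth. Their Taylor polynomials at the origin show that each homogeneous part of $q$ is a sum of homogeneous polynomial elements.

Choose the representation of the part of degree $k$ as in the definition of $\gamma_k$. We obtain $q=\sum_jq_j$, with $\deg q_j\le k$ and $\sum_j|q_j|_k\le2^p\gamma_k|f|_k$.

The elements $f_j=h_j\circ P_j+q_j$ satisfy (4.1). They also satisfy (4.2), since $|q_j|_l=0$ for $l>k$. □

For coordinate subspaces the decomposition is explicit. Let $x_A$ agree with $x$ on the index set $A$ and be zero elsewhere. The **anchored terms** of a function $h$ are

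$$h^T(x):=\sum_{A\subseteq T}(-1)^{|T\setminus A|}h(x_A). \tag{4.4}$$

They give the unique expansion $h=\sum_Th^T$ in which $h^T$ depends only on the variables in $T$, and vanishes when any of them is zero [11]. If $h$ does not depend on $x_i$, then $h^T=0$ whenever $i\in T$.

THEOREM 4.2. *Let each $R_i$ be spanned by a set $J_i$ of at most $d$ coordinate directions. Every partially separable $f$ on $\Re^n$ has a decomposition with*

$$|f_i|_k\le\min(2^{i-1},3^d)\,|f|_k\qquad\text{for all }i\text{ and all }k\ge1.$$

*Proof.* The operators $E_ih=h\circ P_i$ commute, and $E_i$ fixes every $i$th element. So $\prod_i(I-E_i)f=0$, and the elements

$$f_i=E_i\prod_{j<i}(I-E_j)f$$

add up to $f$. This gives the bound $2^{i-1}$.

Also, $f_i$ is the sum of those $f^T$ for which $T$ lies in $J_i$ and in no earlier $J_j$. By (4.4), $|f^T|_k\le2^{|T|}|f|_k$. Summing over $T\subseteq J_i$ gives the bound $3^d$. □

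## 5. Cancellation That Cannot Be Removed.

The doubling at each stage of these proofs looks wasteful. We show that almost all of it is necessary. We first work with functions on a finite product set, and write $\|\cdot\|_\infty$ for the maximum norm.

Let $G$ be a finite graph whose vertices are divided into independent sets $X_1,\dots,X_p$, and which has no clique of $p$ vertices. Add to each $X_j$ a symbol $0$ that belongs to no clique. For $a\in\prod_j(X_j\cup\{0\})$, define

$$u_G(a):=\sum_{T\subseteq[p]}(-2)^{|T|}\,\mathbf 1\big[(a_j)_{j\in T}\text{ is a clique}\big], \tag{5.1}$$

where the empty set counts as a clique. The term $T=[p]$ is zero. So $u_G=\sum_iu_i$ for some functions $u_i$ that do not depend on $a_i$.

We call $G$ **$\eta$-consistent** if there are probability measures $\mu_1,\dots,\mu_p$ with two properties:

- $\mu_i$ is supported on cliques that have one vertex in each $X_j$, $j\ne i$;
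- for $i\ne j$, the marginals of $\mu_i$ and $\mu_j$ on the coordinates $[p]\setminus\{i,j\}$ are within $\eta$ in the $l_1$-norm.

LEMMA 5.1. *Let $G$ be $\eta$-consistent. If $u_G=\sum_iu_i$, where $u_i$ does not depend on $a_i$, then*

$$\sum_i\|u_i\|_\infty\ge\frac{2^p-1}{1+3^p\eta}.$$

*Proof.* Use the anchored terms (4.4). By uniqueness, $u_G^T$ is the term of (5.1) with index $T$. Moreover,

$$\sum_{i\notin T}u_i^T=u_G^T,\qquad \|u_i^T\|_\infty\le2^{|T|}\|u_i\|_\infty.$$

For each proper subset $T$ of $[p]$, let $\nu_T$ be the marginal on $T$ of one of the measures $\mu_i$ with $i\notin T$. The marginal on $T$ of any other such measure is within $\eta$ of $\nu_T$. Hence

$$\sum_i\int u_i\,d\mu_i=\sum_{T\ne[p]}\ \sum_{i\notin T}\int u_i^T\,d\mu_i=\sum_{T\ne[p]}\int u_G^T\,d\nu_T+e,$$

where $|e|\le3^p\eta\sum_i\|u_i\|_\infty$.

Each $\nu_T$ is supported on cliques, so the last sum equals

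$$\sum_{T\ne[p]}(-2)^{|T|}=(-1)^p-(-2)^p,$$

which has modulus $2^p-1$. The left-hand side has modulus at most $\sum_i\|u_i\|_\infty$. The result follows. □

We need a graph for which $u_G$ itself is small.

**A simple graph.** Let each $X_j$ be a copy of $\{1,\dots,p-1\}$, and join vertices in different classes when their values differ. The uniform measures on bijections show that this graph is $0$-consistent. If $n_h$ of the entries of $a$ equal $h$, then

$$u_G(a)=\prod_{h=1}^{p-1}(1-2n_h).$$

Since $|1-2n|\le3^{n/2}$ for every integer $n\ge0$, we have $\|u_G\|_\infty\le3^{p/2}$. So the loss is already of order $(2/\sqrt3)^p$. The same base appears in [15].

**A locally chordal graph.** The large values of $u_G$ in this example come from induced 4-cycles. We remove them, and all other short induced cycles, with the following result. A simplicial complex is *flag* if every clique of its graph is a face.

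THEOREM 5.2 (Januszkiewicz and Świątkowski [10, Section 19]). *For all integers $r\ge2$, $m\ge2$ and $\ell\ge6$, there is a finite flag complex with the following properties. Every maximal face has $r$ vertices. Every face with $r-1$ vertices lies in exactly $m$ maximal faces. Its graph has no induced cycle of length $4,\dots,\ell-1$.*

In the language of [10], there is an $\ell$-systolic simplex of finite groups of any dimension, with trivial top group and prescribed groups on the faces of codimension one. Take dimension $r$ and prescribe cyclic groups of order $m$. The link of a vertex in the development is the complex stated.

LEMMA 5.3. *For every $p\ge3$ and $\eta>0$, there is an $\eta$-consistent graph $G$ with $\|u_G\|_\infty\le2p+1$.*

*Proof.* Take the complex of Theorem 5.2 with $r=p-1$, $\ell=\max(6,p+1)$, and $m$ to be chosen. Color its vertices independently and uniformly with the colors in $[p]$. Let $X_j$ be the vertices of color $j$, and let $G$ consist of the edges whose ends have different colors. Since the complex is flag, $G$ has no clique of $p$ vertices.

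*The bound on $u_G$.* The nonzero entries of $a$ are at most $p$ vertices of distinct colors. The subgraph that they induce in $G$ is also induced in the complex. It therefore has no induced cycle of length four or more.

By Dirac's theorem [6], these vertices can be ordered so that the later neighbors of each vertex $v$ form a clique, of size $d_v$ say. Grouping the nonempty cliques by their first vertex gives

$$u_G(a)=1-2\sum_v(1-2)^{d_v}.$$

So $|u_G(a)|\le2p+1$, for every coloring.

*Consistency.* Let $\lambda_i$ be the counting measure on the maximal faces whose set of colors is $[p]\setminus\{i\}$, and let $|\lambda_i|$ be its mass. Let $\mathcal E$ be the sum, over pairs $i<j$, of the $l_1$-distance between the marginals of $\lambda_i$ and $\lambda_j$ on $[p]\setminus\{i,j\}$.

Suppose that there are $M$ maximal faces. Then there are $M(p-1)/m$ faces with $p-2$ vertices. Such a face contributes to $\mathcal E$ only if its colors are distinct, in which case they omit one pair $\{i,j\}$.

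The face extends to a maximal face by exactly $m$ different vertices. Its contribution is the absolute difference between the numbers of those vertices that have colors $i$ and $j$. Given the colors on the face, the signed difference has mean zero and variance $2m/p\le m$. Therefore

$$\mathrm E\,\mathcal E\le\frac{M(p-1)}{\sqrt m},\qquad \mathrm E\,|\lambda_1|=M\,\frac{(p-1)!}{p^{\,p-1}}.$$

Put $\zeta=\min(\eta,1)/3$. For large $m$ we have $\mathrm E(\mathcal E-\zeta|\lambda_1|)<0$, so some coloring has $\mathcal E<\zeta|\lambda_1|$. Fix such a coloring.

Then $\big||\lambda_i|-|\lambda_1|\big|<\zeta|\lambda_1|$ for every $i$. So $\mu_i=\lambda_i/|\lambda_i|$ is well defined, and is within $\zeta$ of $\lambda_i/|\lambda_1|$. The relevant marginals of $\mu_i$ and $\mu_j$ are thus within $3\zeta\le\eta$. □

We now pass from values to derivatives, by adding one variable that is shared by all the elements.

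THEOREM 5.4. *Let $p\ge3$, $k\ge1$ and $c<(2^p-1)/(2p+1)$. In $\Re^{p+1}$, let $R_i$ be spanned by all the coordinate directions except the $i$th, for $i=1,\dots,p$. There is a partially separable $f\in C^\infty(\Re^{p+1})$, with all derivatives bounded and $|f|_k=1$, such that every decomposition of $f$ satisfies*

$$\sum_{i=1}^p|f_i|_k\ge c.$$

*Proof.* Take $G$ from Lemma 5.3, and label the vertices of each $X_j$ by $1,\dots,|X_j|$. Let $\beta$ be smooth and supported in $(-\frac12,\frac12)$, with $0\le\beta\le1$ and $\beta(0)=1$. For each $j$ put

$$\pi_{j,b}(t)=\beta(t-b)\quad(b\in X_j),\qquad \pi_{j,0}=1-\sum_{b\in X_j}\pi_{j,b}.$$

These are nonnegative and add up to one. Define

$$V(x)=\sum_au_G(a)\prod_{j=1}^p\pi_{j,a_j}(x_j),\qquad x\in\Re^p.$$

Then $V$ is smooth with bounded derivatives, $|V|\le2p+1$, and $V(a)=u_G(a)$ at the labels. Like $u_G$, it is a sum of $p$ functions that each omit one variable. So the function

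$$f(x,z)=\epsilon^k\,V(x)\cos(z/\epsilon-k\pi/2)$$

is partially separable.

We have $\partial_z^kf=V(x)\cos(z/\epsilon)$, and every other derivative of order $k$ is $O(\epsilon)$ uniformly. Thus $0<|f|_k\le2p+1+O(\epsilon)$.

Take any decomposition of $f$. Let $s$ be the step of length $\tau$ along the $z$-axis, and put

$$w_i(a)=\tau^{-k}D_s^kf_i(a,0).$$

Then $w_i$ does not depend on $a_i$, and $\|w_i\|_\infty\le|f_i|_k$. Also $\sum_iw_i=c_\tau u_G$, where $c_\tau\to1$ as $\tau\to0$. Applying Lemma 5.1 and letting $\tau\to0$ gives

$$\sum_i|f_i|_k\ge\frac{2^p-1}{1+3^p\eta}.$$

Choose $\eta$ small, then $\epsilon$ small, and divide $f$ by $|f|_k$. □

So the constant $2^p-1$ in (4.2) is optimal to within a factor $2p+1$.

Each element in Theorem 5.4 has $d=p$ variables, and in any decomposition some element has $|f_i|_k\ge c/d$. The best constant that can replace $3^d$ in Theorem 4.2 is therefore at least $(2^d-1)/(d(2d+1))$.

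The example can also be given large invariant subspaces. For $k\ge2$, add together any number of copies of $f$ on disjoint sets of variables. The sum still has $|\cdot|_k=1$. Restricting a decomposition to the variables of one copy shows that the lower bound persists.

## 6. Consequences for Structured Trust Regions.

The first consequence is that the elemental assumptions of [16] can be obtained from assumptions on $f$.

COROLLARY 6.1. *Let $f$ be partially separable on an open convex set $\Omega$ that contains the level set $\mathcal L=\{x\in X:f(x)\le f(x_0)\}$, where $X$ is the feasible region and $x_0$ is the starting point.*

*(a) If $\mathcal L$ is compact and $f\in C^3(\Omega)$, there is a decomposition whose elemental Hessians are bounded and Lipschitz on an open convex set containing $\mathcal L$.*

*(b) If $\Omega=\Re^n$, and $\nabla^2f$ is bounded and has Lipschitz constant $L$, there is a decomposition whose elemental Hessians are bounded, with Lipschitz constants that add up to at most $(2^p-1)L$.*

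*Proof.* For (a), apply Theorem 3.4 and restrict to a small neighborhood of the convex hull of $\mathcal L$. For (b), apply Theorem 4.1 with $k=2$ and $l=3$. □

The second example of Section 2 shows that a bound on $\nabla^2f$ in the interior of the feasible region is not enough to bound the elemental Hessians there.

The other consequence concerns the separation criteria, which judge each element by the error in its own model. As in [16], let $\delta f$ and $\delta m$ be the actual and predicted decreases for a step $s$, and let $\delta f_i$ and $\delta m_i$ be their elemental versions. The models are the second order Taylor polynomials.

COROLLARY 6.2. *Let $p\ge3$ and $c<(2^p-1)/(2p+1)$. There is a smooth partially separable $f$ on $\Re^{p+1}$ such that*

$$|\delta f-\delta m|\le\tfrac16\|s\|^3$$

*at every point and for every step. Yet for every decomposition with $C^3$ elements there are an index $i$, a point and a direction such that all sufficiently short steps in that direction satisfy*

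$$\delta m_i-\delta f_i\ge\frac c{6p}\|s\|^3.$$

*Proof.* Apply Theorem 5.4 with $k=3$ and a constant slightly larger than $c$. Some element has $|f_i|_3>c/p$. The third derivative is odd in the direction, so there are a point $x$ and a unit vector $v$ with $\nabla^3f_i(x)[v,v,v]>c/p$. Taylor's theorem along $v$ gives the result. □

Thus an element can fit its model exponentially worse than the sum fits its own, and no change of decomposition prevents this. The statement is about model errors, and about the constants in [4] and [16]. We do not claim a lower bound on the number of iterations of any algorithm.

## 7. Conclusions.

On open convex sets, asking for smooth elements is no more restrictive than asking for a smooth partially separable sum. On $\Re^n$ the constants can be controlled as well. The cost is modest when each element has few coordinates, but in general it grows like $2^p$, up to a factor linear in $p$.

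We have not closed that linear factor, or found the exact base, between 2 and 3, for elements with $d$ coordinates. For general range spaces our decompositions are existence results, and computing them from evaluations of $f$ remains open.

## REFERENCES

[1] R. A. Aliev and V. E. Ismailov, *A representation problem for smooth sums of ridge functions*, J. Approx. Theory, 257 (2020), 105448.

[2] J. Boman, *On the closure of spaces of sums of ridge functions and the range of the X-ray transform*, Ann. Inst. Fourier, 34 (1984), pp. 207–239.

[3] M. D. Buhmann and A. Pinkus, *Identifying linear combinations of ridge functions*, Adv. in Appl. Math., 22 (1999), pp. 103–118.

[4] X. Chen, Ph. L. Toint, and H. Wang, *Partially separable convexly-constrained optimization with non-Lipschitzian singularities and its complexity*, arXiv:1704.06919, 2017.

[5] A. R. Conn, N. Gould, A. Sartenaer, and Ph. L. Toint, *Convergence properties of minimization algorithms for convex constraints using a structured trust region*, SIAM J. Optim., 6 (1996), pp. 1059–1086.

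[6] G. A. Dirac, *On rigid circuit graphs*, Abh. Math. Sem. Univ. Hamburg, 25 (1961), pp. 71–76.

[7] A. Griewank and Ph. L. Toint, *On the unconstrained optimization of partially separable functions*, in Nonlinear Optimization 1981, M. J. D. Powell, ed., Academic Press, 1982, pp. 301–312.

[8] A. Griewank and Ph. L. Toint, *On the existence of convex decompositions of partially separable functions*, Math. Programming, 28 (1984), pp. 25–49.

[9] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, third ed., North-Holland, 1990.

[10] T. Januszkiewicz and J. Świątkowski, *Simplicial nonpositive curvature*, Publ. Math. Inst. Hautes Études Sci., 104 (2006), pp. 1–85.

[11] F. Y. Kuo, I. H. Sloan, G. W. Wasilkowski, and H. Woźniakowski, *On decompositions of multivariate functions*, Math. Comp., 79 (2010), pp. 953–966.

[12] M. Laczkovich and Sz. Gy. Révész, *Decompositions into the sum of periodic functions belonging to a given Banach space*, Acta Math. Hungar., 55 (1990), pp. 353–363.

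[13] U. Oberst, *Multidimensional constant linear systems*, Acta Appl. Math., 20 (1990), pp. 1–175.

[14] A. Pinkus, *Ridge Functions*, Cambridge University Press, 2015.

[15] A. Potechin and A. Zhang, *Bounds on the total coefficient size of Nullstellensatz proofs of the pigeonhole principle*, in Proceedings of ICALP 2024.

[16] J. Shahabuddin, *A shorter-step trust region algorithm for the minimization of nonlinear partially separable functions*, IBM Research Report RI02001, 2000.

[17] *A counterexample to a smoothness problem for sums of ridge functions*, arXiv:2612.10456, 2026.
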